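# The Price of Being Tail Free

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference with a Polya tree depends on the partitions that define it. The rubbery Polya tree weakens this dependence, while remaining tail free, by linking the branching probabilities within each level. We establish limits on all constructions of this kind. The setting is density estimation on an interval under integrated squared error, with binary trees whose level $m$ cells have length of order $2^{-m}$. The prior is any tail free process with branching probabilities in $(0,1)$, and it may depend on the sample size $n$. Dependence within levels can deliver the minimax rate on a Hölder ball of any given smoothness, but it cannot make the partition negligible. If a Bayes estimate attains that rate, its worst case mean squared distance from every tail free Bayes estimate on a separated tree is at least of the order of the minimax risk. The quantile trees of any two distinct positive analytic centering densities are separated. Efficiency is also lost. On the dyadic tree, the maximal risk over a periodic Sobolev ball of order $\beta\ge1$ asymptotically exceeds the minimax risk by a factor that is at least $2.29$ for $\beta=2$ and grows at least linearly in $\beta$. At least a factor of order $\log n$ is lost for analytic densities and for smooth linear one-parameter families.

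Key words: Bayes nonparametrics, information inequality, minimax risk, partition dependence, Polya tree, tail free distribution.

## 1 Introduction

Tail free processes (Freedman, 1963; Fabius, 1964) generate a random probability measure by splitting mass down a tree of partitions, independently from one level to the next. This independence survives Bayesian updating and makes the Polya tree (PT) of Ferguson (1974) and Lavine (1992) easy to use. Its drawback is that the answer depends on the tree. Apart from degenerate cases, only the Dirichlet process is tail free for every tree (Fabius, 1973; Doksum, 1974), and its realizations are discrete.

Two remedies have been pursued. The first gives up the tail free property, by mixing over the centering measure (Lavine, 1992; Hanson and Johnson, 2002), jittering the partitions (Paddock et al., 2003) or aggregating shifted trees (Randrianarisoa, 2022). The second keeps it. The rubbery Polya tree (rPT) of Nieto-Barajas and Müller (2012) retains independent levels and lets neighboring branching probabilities within a level borrow strength from each other. How far can this second remedy go?

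To be precise, let $\Pi=\{\pi_m;\ m\ge0\}$ be a tree of interval partitions with $\pi_0=\{(0,1]\}$. Each cell $B\in\pi_m$ splits into a left cell $B0$ and a right cell $B1$ of $\pi_{m+1}$.

**Definition 1** (Ferguson, 1974). A random probability measure $P$ is *tail free* on $\Pi$ if the vectors $\mathcal Y_m=(Y_B)_{B\in\pi_m}$ of branching probabilities $Y_B=P(B0\mid B)$ are independent for $m=0,1,\ldots$.

We always assume $0<Y_B<1$, so that the posterior is defined for every sample. The law of each $\mathcal Y_m$ is otherwise arbitrary.

The Fabius–Doksum theorem concerns exact invariance of the prior. It leaves open the possibility that a well designed dependence makes the effect of the tree negligible relative to the estimation error, which is all that a data analyst needs. Existing rate results do not settle this. Castillo (2017) and Castillo and Mismer (2021) obtain rates for PT and spike and slab PT priors up to Lipschitz smoothness. Randrianarisoa (2022) reaches higher smoothness, up to logarithms, with ensembles. Cai (2008) proves limitations of coordinatewise rules in the Gaussian sequence model, but a tail free prior can pool information across a whole level. To our knowledge, no lower bound specific to tail free priors has covered the entire class.

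We prove three results for trees whose level $m$ cells have length of order $2^{-m}$.

1. If a tail free Bayes estimate attains the minimax rate on a Hölder ball, then in the worst case it differs by at least that same order from every tail free Bayes estimate on a separated tree (Theorem 2). Separation means that few cut points nearly coincide.
2. The minimax rate is attainable at every smoothness, by tail free priors that depend on the ball and on $n$ (Proposition 2).
3. On the dyadic tree, no tail free Bayes estimate is asymptotically minimax over a periodic Sobolev ball of order $\beta\ge1$. For analytic classes and smooth linear one-parameter families, even the rate is lost (Theorem 3).

The main difficulty is that the posterior of $\mathcal Y_m$ sees the counts of all coarser levels, through its binomial sample sizes. A cleverly chosen prior might use them to reconstruct a smooth estimate. Theorem 1 shows that this channel is negligible, whatever the prior.

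Section 2 describes the estimates and the trees. Section 3 proves Theorem 1 and derives an information inequality from it. Section 4 treats dependence on the partition, Section 5 treats efficiency, and Section 6 is a discussion.

Throughout, $\|\cdot\|$ is the norm of $L^2(0,1]$ and $|B|$ is the length of $B$. For operators we use the operator, Hilbert–Schmidt and trace norms, and $\langle X,M\rangle=\operatorname{tr}(X^*M)$. Constants, including those hidden in $\lesssim$ and in the phrase "$n$ large", never depend on the tail free prior.

## 2 Tail Free Estimates

### 2.1 The Bayes estimate

A tree is *regular* if for some $A\ge1$,
$$A^{-1}2^{-m}\le |B|\le A2^{-m}\qquad (B\in\pi_m,\ m\ge0).$$
All trees below are regular. The *quantile tree* of a cdf $G$ has cut points $G^{-1}(j2^{-m})$. It is regular when $G$ has a continuous positive density on $[0,1]$. The uniform distribution gives the *dyadic tree*.

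Let $N_B$ count the observations $X_1,\ldots,X_n$ in $B$. The levels remain independent under the posterior (Ferguson, 1974), and the posterior mean of $Y_B$, $B\in\pi_m$, is
$$\hat Y_B(N)=\frac{\mathbb E\{Y_B\prod_{C\in\pi_m}Y_C^{N_{C0}}(1-Y_C)^{N_{C1}}\}}{\mathbb E\{\prod_{C\in\pi_m}Y_C^{N_{C0}}(1-Y_C)^{N_{C1}}\}},\tag{1}$$
where the expectations are under the prior. The posterior mean $\hat P$ of $P$ satisfies $\hat P(B0)=\hat P(B)\hat Y_B$. Its density $\hat f$ is the *Bayes estimate*. If there is no square integrable density, the loss is infinite. From now on, $\mathbb E_f$ or $\mathbb E$ refers to i.i.d. sampling from a density $f$.

Let $V_m$ be the space of functions constant on the cells of $\pi_m$, let $E_m$ be the orthogonal projection on $V_m$, and put $D_m=E_{m+1}-E_m$. The range of $D_m$ has the orthonormal Haar basis
$$h_B=\kappa_B(1_{B0}-\ell_B1_B),\qquad \ell_B=|B0|/|B|,\qquad \kappa_B\asymp|B|^{-1/2},\qquad B\in\pi_m.$$
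We read $E_m\hat f$ as the histogram with heights $\hat P(B)/|B|$, which always exists. Primes indicate the same objects for a second tree $\Pi'$.

### 2.2 Separated trees

Let $T_m$ be the set of interior cut points of $\pi_m$.

**Definition 2** Two regular trees are *separated* if
$$\lim_{\delta\downarrow0}\ \limsup_{m\to\infty}\ 2^{-m}\,\#\{x\in T_m:\operatorname{dist}(x,T'_m)<\delta2^{-m}\}=0.$$

The relation is symmetric, because for small $\delta$ nearby cut points are matched one to one. Changing the centering distribution typically produces separated trees.

**Proposition 1** *Let $G_1,G_2$ have continuous positive densities $g_1,g_2$ on $[0,1]$, with $g_2/g_1$ irrational almost everywhere. Then their quantile trees are separated. This applies whenever $g_1,g_2$ are distinct, positive and real analytic on $[0,1]$, for instance two different truncated normal densities.*

*Proof.* Put $\chi=G_2\circ G_1^{-1}$. Since $G_2$ is Lipschitz, it suffices to show that the numbers $2^m\chi(j2^{-m})$, $0\le j<2^m$, become equidistributed modulo one. Fix an integer $k\ne0$ and group the indices $j$ in blocks of length $J$. Uniform continuity of the derivative $\dot\chi$ gives
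$$\limsup_m\Big|2^{-m}\sum_je^{2\pi ik2^m\chi(j2^{-m})}\Big|\le\int_0^1\Big|J^{-1}\sum_{j<J}e^{2\pi ikj\dot\chi(u)}\Big|\,du.$$
As $\dot\chi$ is irrational almost everywhere, the right side tends to zero when $J\to\infty$. Weyl's criterion applies. Finally, a nonconstant analytic function is rational only on a countable set. $\diamond$

## 3 The Flow of Information Between Levels

Fix $a\in(0,1)$ and let $n$ be large. In this section $f$ is a density with $\|f-1\|_\infty\le n^{-a}$, and
$$L=\lfloor(1-a)\log_2n\rfloor,\qquad r=r(f)=\mathbb E_f\|E_L(\hat f-f)\|^2.$$
Thus $r(f)$ is at most the risk of $\hat f$, and always $r(f)\lesssim n$. Write
$$p_B=\int_Bf,\qquad y_B=\frac{p_{B0}}{p_B},\qquad u_B=\hat Y_B-y_B,\qquad v_B=\frac{\hat P(B)-p_B}{|B|}.$$
The $y_B$ are bounded away from $0$ and $1$, and $|y_B-\ell_B|\lesssim n^{-a}$. From $p_Bu_B=|B0|v_{B0}-\hat Y_B|B|v_B$ we obtain, for $m<L$,
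$$\sum_{B\in\pi_m}|B|\,\mathbb Ev_B^2\le r,\qquad \sum_{B\in\pi_m}|B|\,\mathbb Eu_B^2\lesssim r.\tag{2}$$

### 3.1 An identity for one level

Fix $m<L$. Formula (1) defines $\hat Y_B(N)$ and $u_B(N)$ for a count vector $N$ on $\pi_{m+1}$ with any total. Let $e_C$ denote one observation in the cell $C$, and set
$$\rho_B=\frac{N_{B0}}{y_B}\,u_B(N-e_{B0})-\frac{N_{B1}}{1-y_B}\,u_B(N-e_{B1}),$$
where a term with a zero count is zero.

**Lemma 1** *(i) Let $G$ be a vector valued affine function of $(\hat Y_B)_{B\in\pi_m}$. If $\sum_{B\in\pi_m}g_Bp_B=0$, then*
$$\mathbb E\Big(G\sum_Bg_BN_B\Big)=-\mathbb E\Big(G\sum_Bg_B\rho_B\Big).$$
*(ii) For $B\in\pi_m$ and $\lambda=np_B$, we have $\mathbb E\rho_B^2\lesssim\lambda^{7/4}\,\mathbb Eu_B^2+n^2e^{-c\sqrt\lambda}$.*

*Proof.* (i) By (1), for every $B\in\pi_m$ and every $N$,
$$G(N)=\hat Y_B(N)\,G(N+e_{B0})+\{1-\hat Y_B(N)\}\,G(N+e_{B1}).$$
Take expectations at sample size $n-1$. Use the multinomial identity
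$$\mathbb E^{(n-1)}F(N+e_C)=\mathbb E^{(n)}\{F(N)N_C\}/(np_C),$$
a discrete integration by parts of the type studied by Hudson (1978). Substituting $\hat Y_B=y_B+u_B$ gives
$$np_B\,\mathbb E^{(n-1)}G=\mathbb E^{(n)}\{G\,(N_B+\rho_B)\}.$$
Multiply by $g_B$ and sum.

(ii) Condition on the counts outside $B$. Then $k=N_B$ is fixed, and $s=N_{B0}$ is binomial with parameters $(k,y_B)$ and mass function $b(s)$. Write $u_B(N)=U(s)$.

An extra observation in $B0$ tilts the posterior by $Y_B$, so it cannot decrease the mean of $Y_B$. An extra observation in $B1$ cannot increase it. Hence, whenever the terms are defined,
$$U(s-1)\le u_B(N-e_{B0})\le U(s)\le u_B(N-e_{B1})\le U(s+1).$$
Recall that $\lambda\gtrsim n^a$. The event $\{|k-\lambda|\le\lambda/2,\ |s-ky_B|\le\lambda^{3/4}\}$ fails with probability $O(e^{-c\sqrt\lambda})$, and always $|\rho_B|\lesssim n$. On this event,
$$|\rho_B|\lesssim\lambda^{3/4}|U(s)|+\lambda\{U(s+1)-U(s-1)\}.\tag{3}$$

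Let $w=\lceil\lambda^{1/4}\rceil$. Because $U$ is nondecreasing,
$$\sum_{s=s_0}^{s_0+w-1}\{U(s+1)-U(s)\}^2\le2U(s_0+w)_+^2+2U(s_0)_-^2\le\frac2w\sum_{s=s_0-w}^{s_0+2w}U(s)^2.$$
For $|s-ky_B|\le2\lambda^{3/4}$ we have $b(s+1)/b(s)=1+O(\lambda^{-1/4})$. In that range $b$ therefore varies by a bounded factor over $3w$ consecutive steps. Cover the range $|s-ky_B|\le\lambda^{3/4}+1$ by blocks of length $w$ and sum. This yields
$$\sum_{|s-ky_B|\le\lambda^{3/4}}b(s)\{U(s+1)-U(s-1)\}^2\lesssim\lambda^{-1/4}\sum_sb(s)U(s)^2.$$
Insert this in the square of (3) and remove the conditioning. $\diamond$

### 3.2 The response operator

Let $\mathcal H$ be the space of mean zero functions in $L^2(0,1]$. All operators below act on $\mathcal H$. The score in the direction $\psi\in\mathcal H$ is $S(\psi)=\sum_i\psi(X_i)/f(X_i)$. For a square integrable statistic $G$ with values in $L^2$, define
$$\mathcal M_f[G]\,\psi=\mathbb E_f\{G\,S(\psi)\}.$$
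For bounded $\psi$ this is the derivative of $\mathbb E_{f+t\psi}G$ at $t=0$. The score has mean zero and variance at most $n\|\psi\|^2/(1-n^{-a})$, so
$$\|\mathcal M_f[G]\|_{\rm HS}^2\le n(1-n^{-a})^{-1}\,\mathbb E\|G-\mathbb EG\|^2.\tag{4}$$
Decompose the response of the Bayes estimate as
$$M_f^L=\mathcal M_f[E_L\hat f]=\Lambda_f+O_f,\qquad\Lambda_f=\sum_{m<L}D_mM^L_fD_m.$$
The part $O_f$ measures how each level of the estimate responds to changes in the other levels of the truth.

**Theorem 1** *For every tail free prior and every finite rank operator $X$,*
$$|\langle X,O_f\rangle|\le\theta\|X\|_{\rm op}+\theta^{1/2}\|X\|_{\rm HS},\qquad\theta=Cn^{-a/10}\{1+nr(f)\},\tag{5}$$
*where $C$ depends only on $A$ and $a$.*

*Proof.* The statistic $D_m\hat f$ is a function of the counts on $\pi_{m+1}$. If $\psi\perp V_{m+1}$, then $S(\psi)$ has conditional mean zero given these counts. Therefore
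$$O_f=\sum_{m<L}\mathcal M_f[D_m(\hat f-f)]\,E_m.$$
We split each summand into four pieces with range in that of $D_m$. Each piece will have either trace norm or squared Hilbert–Schmidt norm $\lesssim n^{-a/8}(1+nr)$. There are $O(\log n)$ levels and their ranges are orthogonal, so this proves (5).

Since $\langle\hat f,h_B\rangle=\kappa_B\hat P(B)(\hat Y_B-\ell_B)$, we have $D_m(\hat f-f)=G_1+G_2+G_3$, where
$$G_1=\sum_B\kappa_Bp_Bu_Bh_B,\qquad G_2=\sum_B\kappa_B|B|(y_B-\ell_B)v_Bh_B,\qquad G_3=\sum_B\kappa_B|B|u_Bv_Bh_B.$$
By (2), $\mathbb E\|G_1\|^2\lesssim r$ and $\mathbb E\|G_2\|^2\lesssim n^{-2a}r$.

For $\psi\in V_m\cap\mathcal H$, put $g=\psi-\int\psi f$, with value $g_B$ on $B$. Then $\|g\|\le2\|\psi\|$ and $\sum_Bg_Bp_B=0$. The difference $S(\psi)-\sum_Bg_BN_B$ is centered and has variance $\lesssim n^{1-2a}\|\psi\|^2$.

The first piece is the contribution of $G_2$, together with the covariance of $G_1$ with this difference. As in (4), its squared Hilbert–Schmidt norm is $\lesssim n^{-2a}nr$.

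The second piece is the rest of the contribution of $G_1$. By Lemma 1(i) it is the map
$$\psi\mapsto-\mathbb E\{G_1\langle g,\varrho\rangle\},\qquad\varrho=\sum_B\rho_B1_B/|B|.$$
Lemma 1(ii), the bound $np_B\gtrsim n^a$ and (2) give
$$\mathbb E\|\varrho\|^2=\sum_B\mathbb E\rho_B^2/|B|\lesssim n^{-a/4}(n^2r+n).$$
The map is an average of rank one operators. Its trace norm is therefore at most $2\mathbb E(\|G_1\|\|\varrho\|)\lesssim n^{-a/8}(1+nr)$.

It remains to treat $G_3$. A unit vector $\psi\in V_m\cap\mathcal H$ has $\|\psi\|_\infty^2\lesssim n$, and hence $\mathbb ES(\psi)^4\lesssim n^2$. Apply Hölder's inequality with exponents $(4,2,4)$ to $\mathbb E\{u_Bv_BS(\psi)\}$ and use $|u_B|\le1$. The row of $\mathcal M_f[G_3]E_m$ indexed by $h_B$ then has squared norm
$$\lesssim n|B|\,\mathbb Ev_B^2\,(\mathbb Eu_B^2)^{1/2}.$$
The rows with $\mathbb Eu_B^2\le n^{-a/2}$ form the third piece, whose squared Hilbert–Schmidt norm is $\lesssim n^{-a/4}nr$.

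The remaining rows form the fourth piece. By (2) their number is $\lesssim2^mn^{a/2}r\le n^{-a/2}nr$, and their squared norms sum to $O(nr)$. The inequality $\|\cdot\|_{\rm tr}\le(\operatorname{rank})^{1/2}\|\cdot\|_{\rm HS}$ bounds the trace norm by $O(n^{-a/4}nr)$. $\diamond$

### 3.3 An information inequality

We now average over true densities, as in the van Trees inequality (Gill and Levit, 1995). Take finitely many bounded orthonormal $\psi_k\in\mathcal H$ and numbers $\gamma_k>0$, and let
$$f_\zeta=1+\sum_k(\gamma_k/n)^{1/2}\zeta_k\psi_k,\qquad\Gamma=\sum_k\gamma_k\,\psi_k\otimes\psi_k.\tag{6}$$
The $\zeta_k$ are i.i.d., with a compactly supported $C^1$ density $q$ of Fisher information one. We require $\|f_\zeta-1\|_\infty\le n^{-a}$ for all $\zeta$ in the support. A bar denotes the average over $\zeta$. By Jensen's inequality, (5) holds for $\bar O$ with $\bar\theta=Cn^{-a/10}(1+n\bar r)$.

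The variables $(\dot q/q)(\zeta_k)$ are orthonormal. Integration by parts shows that the coefficients of the bias $\mathbb E_{f_\zeta}E_L(\hat f-f_\zeta)$ on these variables are $-(\gamma_k/n)^{1/2}(\bar M^L-E_L)\psi_k$. Applying Bessel's inequality to the bias and (4) to the variance gives
$$n\bar r\ge\|(\bar M^L-E_L)\Gamma^{1/2}\|_{\rm HS}^2+(1-n^{-a})\|\bar M^L\|_{\rm HS}^2.\tag{7}$$
When the full risk is finite, the same argument applies with $E_L$ replaced by the identity throughout.

**Corollary 1** *Let $\varphi(x)=x/(1+x)$ and $\Phi=\sum_{m<L}\operatorname{tr}\varphi(D_m\Gamma D_m)$. If $\max_k\gamma_k\le n^{a/20}$, then every tail free prior satisfies*
$$n\bar r\ge\{1-o(1)\}\Phi-o(1),$$
*where the $o(1)$ terms depend only on $n$, $A$ and $a$.*

The corresponding bound for unrestricted estimators is $\operatorname{tr}\varphi(\Gamma)$. For a tail free estimate, a signal that is visible at several levels is paid for at each of them.

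*Proof.* Work on $V_L\cap\mathcal H$ and put $\Gamma_L=E_L\Gamma E_L$. Since $\bar M^L=\bar M^LE_L$, inequality (7) gives $n\bar r\ge(1-n^{-a})\mathcal J(\bar M^L)$, where
$$\mathcal J(M)=\|(M-I)\Gamma_L^{1/2}\|_{\rm HS}^2+\|M\|_{\rm HS}^2.$$
Let $M_0=\sum_{m<L}\varphi(D_m\Gamma D_m)$. Then $\mathcal J(M_0)=\Phi$. The gradient of $\mathcal J$ at $M_0$ is $2X$, with $X=(M_0-I)\Gamma_L+M_0$, and $D_mXD_m=0$ for all $m<L$. By convexity,
$$\mathcal J(\bar M^L)\ge\Phi+2\langle X,\bar O\rangle.$$
Moreover, $\|X\|_{\rm op}\le1+\|\Gamma\|_{\rm op}$ and $\|X\|_{\rm HS}^2\le(1+\|\Gamma\|_{\rm op})\Phi$. Put $\tau=\bar\theta(1+\|\Gamma\|_{\rm op})\lesssim n^{-a/20}(1+n\bar r)$. Theorem 1 yields
$$\mathcal J(\bar M^L)\ge\Phi-2\tau-2(\tau\Phi)^{1/2}\ge(1-n^{-a/40})\Phi-3n^{a/40}\tau.$$
Rearranging proves the claim. $\diamond$

## 4 Dependence on the Partition

For $\beta,R>0$, let $\mathcal F$ be the set of densities $f\ge1/2$ such that $f-1$ has Hölder norm of order $\beta$ at most $R$. Put
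$$d=d_n=n^{1/(2\beta+1)}.$$
The minimax risk over $\mathcal F$ is of order $d/n=n^{-2\beta/(2\beta+1)}$.

### 4.1 The partition cannot be made negligible

**Theorem 2** *Let $\Pi,\Pi'$ be separated regular trees and let $\beta,R,C_0>0$. There are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\hat f,\hat f'$ are the Bayes estimates under any tail free priors on $\Pi$ and $\Pi'$, then*
$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2\le C_0n^{-\frac{2\beta}{2\beta+1}}\quad\Longrightarrow\quad\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-\hat f'\|^2\ge c\,n^{-\frac{2\beta}{2\beta+1}}.$$

The idea is that an accurate estimate must respond to at least a fixed multiple of $d$ directions. If the two estimates agree, passing from one tree to the other doubles the number of such directions. Repeated doubling then contradicts the bound on the variance.

*Proof.* Suppose the claim fails. Then along some sequence $n\to\infty$ there are priors for which the first supremum is at most $C_0d/n$ and the second is $o(d/n)$. Both estimates then have maximal risk $O(d/n)$. Take $a=\beta/(4\beta+2)$, so that $2^L/d\to\infty$.

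*Step 1: a family of true densities.* Fix a smooth unit vector $\psi\in\mathcal H$ with support inside $(0,1)$. Let $J=\lfloor c_1d\rfloor$, and use (6) with
$$\psi_k(x)=J^{1/2}\psi(Jx-k),\qquad\gamma_k=c_0nJ^{-2\beta-1},\qquad 0\le k<J.$$
If $c_0$ is small enough, independently of $c_1$, then for large $n$ all $f_\zeta$ lie in $\mathcal F$ and satisfy $\|f_\zeta-1\|_\infty\le n^{-a}$.

Let $M$ and $M'$ be the averages of $\mathcal M_{f_\zeta}[\hat f]$ and $\mathcal M_{f_\zeta}[\hat f']$. By (4),
$$\|M\|^2_{\rm HS}+\|M'\|^2_{\rm HS}=O(d),\qquad\|M-M'\|_{\rm HS}^2=o(d).\tag{8}$$
Let $Q$ be the projection on the span of the $\psi_k$. The untruncated form of (7) gives
$$\|(M-I)Q\|^2_{\rm HS}\le(C_0/c_0)\,J\,(J/d)^{2\beta}\le J/100,\tag{9}$$
once $c_1$ is fixed small enough. Since $\|(I-E_l)\psi_k\|\lesssim J2^{-l}$ for $2^l\ge J$, we can choose $l_0$ with $2^{l_0}\asymp d$ and $\operatorname{tr}(QE_{l_0})\ge0.99J$.

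*Step 2: two block diagonal operators that nearly agree.* Write $\approx$ for equality up to an operator of trace norm $o(d)$, and let $l=l_0+O(1)$. We have $\bar\theta=o(d)$. By (5) and duality, $Z\bar O\approx0$ for every contraction $Z$ of rank $O(d)$, and likewise for the second tree. Hence
$$E_l\bar\Lambda\approx E_lM\approx E_lM'\approx E_lE'_LM'\approx E_l\bar\Lambda'.\tag{10}$$
The second step uses (8). For the third, note that $\|(I-E'_L)1_B\|^2\lesssim2^{-L}$ for every interval $B$. Thus $\|E_l(I-E'_L)\|_{\rm HS}^2\lesssim4^l2^{-L}=o(d)$, and we combine this with (8).

By symmetry, also $E'_l\bar\Lambda'\approx E_l'\bar\Lambda$. Let $H$ and $H'$ be the self-adjoint parts of $\bar\Lambda$ and $\bar\Lambda'$. Combining the last relation with the adjoint of (10) gives
$$E'_l(H-H')E_l\approx0.\tag{11}$$
Choose orthonormal eigenbases of $H$ and $H'$ in which each vector lies in a single level, that is, in the range of one $D_m$ or $D'_m$ respectively. Let $\alpha_l(t)$ count the eigenvalues of $H$ that exceed $t$ at levels $m<l$, and define $\alpha'_l(t)$ in the same way. By (8),
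$$\alpha_l(1/4)\le16\|H\|_{\rm HS}^2\le C_1d\quad\text{for all }l.\tag{12}$$

*Step 3: many eigenvalues are large.* By (9), (10) and the choice of $l_0$,
$$\operatorname{tr}(QE_{l_0}H)=\operatorname{tr}(QE_{l_0}M)+o(d)\ge0.89J-o(d).$$
The left side is at most $J/2+\alpha_{l_0}(1/2)^{1/2}\|H\|_{\rm HS}$. Therefore, for some $c_2>0$ and large $n$,
$$\alpha_{l_0}(1/2)\ge c_2d.\tag{13}$$

*Step 4: doubling.* Let $A$ be a common regularity constant and fix an integer $k_0$ with $2^{k_0}>A^2$. For fixed $0<s<t$, $l=l_0+O(1)$ and $l'=l+k_0+2$, we claim that
$$\alpha'_{l'}(s)\ge2\alpha_l(t)-o(d).\tag{14}$$

Let $Z$ project on the eigenvectors $\xi_i$ of $H$ at levels below $l$ with eigenvalues $\lambda_i>t$. Let $Z'$ project on the eigenvectors $\xi'_j$ of $H'$ at levels below $l'$ with eigenvalues $\lambda'_j\le s$. As in Davis and Kahan (1970),
$$(t-s)\|Z'Z\|_{\rm HS}^2\le\sum_{i,j}(\lambda_i-\lambda_j')\langle\xi_i,\xi_j'\rangle^2=\langle Z'Z,Z'(H-H')Z\rangle=o(d),\tag{15}$$
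where the last step uses (11) at level $l'$.

Fix a small $\delta>0$. For $1\le m\le l+1$, call $x\in T_m$ *bad* if it lies within $\delta2^{-m}$ of $T'_{m+k_0}$. Let $b_m$ be the number of bad points. Since $T_m\subset T_{m+k_0}$, separation gives
$$\lim_{\delta\downarrow0}\limsup_n\ d^{-1}\sum_{m\le l+1}b_m=0.\tag{16}$$

Consider $g$ in the range of $D_{m-1}+D_{m-2}$, where $D_{-1}=0$. Let $\Delta_x$ be its jump at $x\in T_m$. On each cell of $\pi_{\max(m-2,0)}$ the function $g$ has mean zero and at most four constant pieces. Hence $\|g\|^2\lesssim2^{-m}\sum_x\Delta_x^2$.

By the choice of $k_0$, a cell $C\in\pi'_{m+k_0}$ contains at most one point $x\in T_m$. If it contains one that is not bad, then
$$|\langle g,h'_C\rangle|\gtrsim|\Delta_x|\operatorname{dist}(x,\partial C)\,|C|^{-1/2}\gtrsim\delta2^{-m/2}|\Delta_x|.$$
Consequently
$$\|D'_{m+k_0}g\|^2\gtrsim\delta^2\|g\|^2\quad\text{if $g$ has no jump at a bad point.}\tag{17}$$
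So a single level of the second tree detects two levels of the first.

Let $U_m$ be the span of those $\xi_i$ that lie at levels $m-1$ and $m-2$. Impose on $g\in U_m$ the $b_m$ linear conditions in (17). Also require $g$ to be orthogonal to the eigenvectors of $H'$ at level $m+k_0$ with eigenvalue above $s$, and let $\nu_m$ be their number. For such $g$ we have $D'_{m+k_0}Z'Zg=D'_{m+k_0}g$. Thus
$$\|D'_{m+k_0}Z'Z\|_{\rm HS}^2\gtrsim\delta^2(\dim U_m-b_m-\nu_m).$$
Sum over $1\le m\le l+1$. Each $\xi_i$ is counted twice, so
$$\|Z'Z\|^2_{\rm HS}\gtrsim\delta^2\Big\{2\alpha_l(t)-\alpha'_{l'}(s)-\sum_mb_m\Big\}.$$
Let $n\to\infty$ and then $\delta\downarrow0$. With (15) and (16), this proves (14).

*Step 5: conclusion.* Inequality (14) also holds with the trees exchanged. Fix $j$ with $4^jc_2>C_1$. Apply (14) a total of $2j$ times, alternating between the trees and lowering the threshold from $1/2$ to $1/4$ in equal steps. By (13),
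$$\alpha_{l_0+2j(k_0+2)}(1/4)\ge4^jc_2d-o(d),$$
which contradicts (12). $\diamond$

The $L^2$ Wasserstein distance between two posteriors is at least the distance between their means. The conclusion therefore also holds for the squared Wasserstein distance between the two posterior laws.

### 4.2 The minimax rate is attainable

The hypothesis of Theorem 2 can be met at every smoothness. For $\beta>1$ we use dependence within levels, through priors on finite nets as in Ghosal et al. (2000).

**Proposition 2** *For every regular tree and all $\beta,R>0$, there are tail free priors, depending on $n,\beta,R$, for which $\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2\lesssim n^{-2\beta/(2\beta+1)}$.*

*Proof.* Choose $m_0$ with $2^{m_0}\asymp d$. Give the cell probabilities of $\pi_{m_0}$ a uniform Dirichlet distribution, whose branching probabilities are independent. Then $\hat P(B)=(N_B+1)/(n+2^{m_0})$ on $\pi_{m_0}$, and $\mathbb E\|E_{m_0}(\hat f-f)\|^2\lesssim d/n$. If $\beta\le1$, put $Y_B=\ell_B$ at all levels $m\ge m_0$. This adds a squared bias $O(d^{-2\beta})=O(d/n)$.

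Now let $\beta>1$. For $m=m_0+j$, $j\ge0$, take a minimal net of $\mathcal F$, contained in $\mathcal F$, of radius $2^{j/2}d^{1-\beta}$ in the $C^1$ norm. A Hölder ball of order $s$ has uniform $\epsilon$-entropy $O(\epsilon^{-1/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Applied to derivatives, this shows that the size $K_j$ of the net satisfies
$$\log K_j\lesssim d\,2^{-j/(2\beta-2)}.$$
Also $K_j=1$ except for $O(\log n)$ values of $j$. Independently for each $j$, draw an element of the net uniformly, and let $\mathcal Y_m$ be its vector of level $m$ branching probabilities.

For $f,g\in\mathcal F$, the log odds of $y_B(f)$ and $y_B(g)$ differ by at most the oscillation of $\log(f/g)$ on $B$. Hence $|y_B(f)-y_B(g)|\lesssim2^{-m}\|f-g\|_{C^1}$. Write $|z|^2=\sum_Bp_Bz_B^2$. Some support point $y^*$ is then within $\epsilon_j\lesssim2^{-j/2}d^{-\beta}$ of the true vector $y$.

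The posterior probability of a net element with vector $z$ is at most the square root of its likelihood ratio against $y^*$. Its expectation is therefore at most
$$\Big[\sum_Bp_B\Big\{y_B\sqrt{\tfrac{z_B}{y_B^*}}+(1-y_B)\sqrt{\tfrac{1-z_B}{1-y_B^*}}\Big\}\Big]^n\le\exp(-cn|z-y^*|^2+Cn\epsilon_j^2).$$
Indeed, all the branching probabilities are bounded away from $0$ and $1$, so each expression in braces is at most $1-c'(z_B-y_B^*)^2+C'|y_B-y_B^*||z_B-y_B^*|$. A union bound and integration of the tail give
$$\mathbb E|\hat{\mathcal Y}_m-y|^2\lesssim\epsilon_j^2+1_{\{K_j>1\}}(1+\log K_j)/n.$$
The square roots of these bounds sum over $j$ to $O\{(d/n)^{1/2}\}$.

Finally, $\hat f/E_{m_0}\hat f$ is a product over $m\ge m_0$ of factors $\hat Y_B/\ell_B$ or $(1-\hat Y_B)/(1-\ell_B)$, each equal to $1+O(2^{-m})$. The same holds for $f/E_{m_0}f$ with $y_B$ in place of $\hat Y_B$. With $B_m(x)$ the cell of $\pi_m$ containing $x$, it follows that
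$$|\hat f-f|(x)\lesssim|E_{m_0}(\hat f-f)|(x)+\sum_{m\ge m_0}|\hat Y_{B_m(x)}-y_{B_m(x)}|.$$
Minkowski's inequality completes the proof. $\diamond$

Applying Proposition 2 to both trees shows that the order of the lower bound in Theorem 2 cannot be improved.

## 5 Loss of Efficiency

Corollary 1 gives explicit bounds for a single tree. Let $\psi_k(x)=\sqrt2\cos(2\pi kx)$ and $\psi_{-k}(x)=\sqrt2\sin(2\pi kx)$ for $k\ge1$. For a class $\mathcal G$ of densities, let $\mathcal R_n(\mathcal G)$ be the minimax mean integrated squared error over all estimators. Let $\mathcal R_n^{\rm TF}(\mathcal G)$ be the same quantity over Bayes estimates from tail free priors on the dyadic tree.

**Theorem 3** *(i) Let $\beta\ge1$, $R>0$, and let $\mathcal G$ consist of the densities with $\sum_{k\neq0}|k|^{2\beta}\langle f,\psi_k\rangle^2\le R$. Then*
$$\liminf_{n\to\infty}\frac{\mathcal R_n^{\rm TF}(\mathcal G)}{\mathcal R_n(\mathcal G)}\ \ge\ \frac{\beta+1}{\log2}\,\{8(\beta+1)\}^{-1/(2\beta+1)}>1.$$

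*(ii) Let $\sigma,R>0$, and let $\mathcal G$ consist of the densities with $\sum_{k\ne0}e^{\sigma|k|}\langle f,\psi_k\rangle^2\le R$. Then $\mathcal R_n^{\rm TF}(\mathcal G)\gtrsim(\log n)^2/n$, whereas $\mathcal R_n(\mathcal G)\lesssim(\log n)/n$.*

*(iii) Let $\mathcal G=\{1+t\psi:|t|\le t_0\}$ be a family of densities, with $t_0>0$ and $0\ne\psi\in C^1[0,1]$. Then $\mathcal R_n^{\rm TF}(\mathcal G)\gtrsim(\log n)/n$, whereas $\mathcal R_n(\mathcal G)\lesssim1/n$.*

The bound in (i) exceeds $1.14$, $2.29$ and $3.51$ for $\beta=1,2,3$, and it is asymptotic to $\beta/\log2$ as $\beta\to\infty$.

*Proof.* Take $a=1/10$. We first bound $\Phi$ for trigonometric families (6) with $\gamma_k=\gamma_{-k}\le n^{1/200}$ and frequencies $|k|\lesssim n^{1/3}$. In the complex basis $\phi_k=e^{2\pi ikx}$, the operator $\Gamma$ is diagonal with entries $\gamma_k$. Direct integration gives
$$\|D_m\phi_k\|^2=\omega(|k|2^{-m}),\qquad\omega(x)=\frac{\sin^4(\pi x/2)}{(\pi x/2)^2}.$$
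The vectors $D_m\phi_k$ with $|k|<2^{m-1}$ are orthogonal, being eigenvectors of cyclic translation by $2^{-m}$ with distinct eigenvalues. Discarding the other frequencies can only decrease $\operatorname{tr}\varphi(D_m\Gamma D_m)$. Therefore
$$\Phi\ge\sum_k\ \sum_{m<L:\ |k|<2^{m-1}}\varphi\{\gamma_k\,\omega(|k|2^{-m})\}.$$
On $(0,1/2]$ the function $\omega$ is increasing and satisfies $\omega(x/2)\ge\omega(x)/4$. Also $\omega(1/4)=0.1390\ldots>5/36$. The inner terms are thus at least $\varphi(4^{-j}\cdot5\gamma_k/36)$, for $j=0,1,\ldots$.

Next we show that
$$\varphi(s)\ge\log_4(1+9s/5)-\log_4(1+9s/20),\qquad s\ge0.\tag{18}$$
With $x=\varphi(s)$, this says that $x\log4-\log(1+0.8x)+\log(1-0.55x)\ge0$ on $[0,1]$. That function vanishes at both ends, and its derivative is
$$\log4-1.35/\{(1+0.8x)(1-0.55x)\}.$$
The derivative is positive at zero and changes sign only once, because the denominator is concave. This proves (18).

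The resulting sum over $j$ telescopes, with remainder $O(\gamma_kk^24^{-L})=o(1)$ uniformly in $k$. Hence
$$\Phi\ge\sum_k\{\log_4(1+\gamma_k/4)-o(1)\},\tag{19}$$
where the sum runs over the frequencies used in (6).

(i) Fix a small $\epsilon>0$ and a large $\gamma^*$. By smoothly truncating and rescaling a normal density, choose $q$ in (6) with second moment at most $1+\epsilon$. Define $K$ and $\gamma_k$, $0<|k|<K$, by
$$\frac{16\beta}{2\beta+1}K^{2\beta+1}=(1-2\epsilon)nR,\qquad\gamma_k=\min\big[\gamma^*,\,4\{(K/|k|)^{2\beta}-1\}\big].$$
Then $\|f_\zeta-1\|_\infty\lesssim K/\sqrt n\lesssim n^{-1/6}$.

The sum $\sum_k|k|^{2\beta}\gamma_k\zeta_k^2/n$ has mean at most $(1-\epsilon)R$, and its independent terms are $O(1/K)$. By Hoeffding's inequality, $f_\zeta\notin\mathcal G$ with probability at most $e^{-cK}$. Since $r(f)\lesssim n$, we get
$$\bar r\le\sup_{\mathcal G}\mathbb E_f\|\hat f-f\|^2+O(ne^{-cK}).$$
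Corollary 1 and (19) now give
$$n\mathcal R^{\rm TF}_n(\mathcal G)\ge\{1-o(1)\}\,2K\int_0^1\min\{\log_4(1+\gamma^*/4),\ 2\beta\log_4(1/x)\}\,dx.$$
The integral tends to $\beta/\log2$ as $\gamma^*\to\infty$.

For comparison, use the estimator of Pinsker (1980) and Efroimovich and Pinsker (1982). It multiplies the $k$th empirical Fourier coefficient by $\{1-(|k|/K_0)^\beta\}_+$, where
$$K_0^{2\beta+1}=nR(\beta+1)(2\beta+1)/(2\beta).$$
Its squared bias is at most $RK_0^{-2\beta}$. The variances of the empirical coefficients at $k$ and $-k$ sum to at most $2/n$. Summing over $k$ gives
$$n\mathcal R_n(\mathcal G)\le\{1+o(1)\}\,2\beta K_0/(\beta+1).$$
Finally, $(K/K_0)^{2\beta+1}=(1-2\epsilon)/\{8(\beta+1)\}$. Divide the two bounds, and let $\gamma^*\to\infty$ and $\epsilon\downarrow0$. The resulting constant increases with $\beta$ and exceeds one at $\beta=1$.

(ii) Take $\gamma_k=n^{1/200}$ for $0<|k|\le(\log n)/(2\sigma)$. For large $n$, every $f_\zeta$ lies in $\mathcal G$ and within $n^{-a}$ of $1$. Corollary 1 and (19) give the lower bound. Truncating the empirical Fourier series at $|k|\le(\log n)/\sigma$ gives the upper bound.

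(iii) Normalize $\|\psi\|=1$ and take $\Gamma=n^{1/200}\psi\otimes\psi$. The derivative of $\psi$ is bounded away from zero on some interval, so $\|D_m\psi\|^2\gtrsim4^{-m}$ for large $m$. Thus
$$\Phi=\sum_{m<L}\varphi(n^{1/200}\|D_m\psi\|^2)\gtrsim\log n,$$
and Corollary 1 applies. The upper bound follows by estimating $t$ with $n^{-1}\sum_i\psi(X_i)$. $\diamond$

## 6 Discussion

These results separate two benefits that one might expect from dependence within levels. It can give the optimal rate for smooth densities, which supports the proposal of Nieto-Barajas and Müller (2012). It cannot at the same time make a change to a separated tree negligible, and on the dyadic tree it cannot restore efficiency. The lower bounds cover the PT, the rPT with any fixed parameters, and versions of either with independent hyperpriors for the different levels.

Theorem 2 also quantifies a benefit of averaging over partitions, an idea familiar in wavelet denoising (Coifman and Donoho, 1995). By the parallelogram law, the risk of $(\hat f+\hat f')/2$ equals the mean of the two risks minus $\mathbb E_f\|\hat f-\hat f'\|^2/4$. For rate optimal estimates on separated trees, this gain is of the order of the minimax risk at some densities in the ball.

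The scope of the results has limits. They are worst case statements for regular trees on a bounded interval. The constant in Theorem 2 is not explicit, and the bounds in Theorem 3 are not claimed to be sharp. Priors that couple different levels are not tail free and are not covered. Examples are mixtures of Polya trees, optional Polya trees (Wong and Ma, 2010), the correlated trees of Xu et al. (2025), and an rPT with one random dependence parameter shared by all levels. Our results show that a Bayes estimate can escape these bounds only by giving up independence across levels.

## References

Cai, T. T. (2008), "On information pooling, adaptability and superefficiency in nonparametric function estimation," *Journal of Multivariate Analysis*, 99, 421–436.

Castillo, I. (2017), "Pólya tree posterior distributions on densities," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 53, 2074–2102.

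Castillo, I. and Mismer, R. (2021), "Spike and slab Pólya tree posterior distributions: adaptive inference," arXiv:1911.12106.

Coifman, R. R. and Donoho, D. L. (1995), "Translation-invariant de-noising," in *Wavelets and Statistics*, Springer, pp. 125–150.

Davis, C. and Kahan, W. M. (1970), "The rotation of eigenvectors by a perturbation. III," *SIAM Journal on Numerical Analysis*, 7, 1–46.

Doksum, K. (1974), "Tailfree and neutral random probabilities and their posterior distributions," *Annals of Probability*, 2, 183–201.

Efroimovich, S. Y. and Pinsker, M. S. (1982), "Estimation of square-integrable probability density of a random variable," *Problems of Information Transmission*, 18, 175–189.

Fabius, J. (1964), "Asymptotic behavior of Bayes estimates," *Annals of Mathematical Statistics*, 35, 846–856.

Fabius, J. (1973), "Two characterizations of the Dirichlet distribution," *Annals of Statistics*, 1, 583–587.

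Ferguson, T. S. (1974), "Prior distributions on spaces of probability measures," *Annals of Statistics*, 2, 615–629.

Freedman, D. A. (1963), "On the asymptotic behavior of Bayes estimates in the discrete case," *Annals of Mathematical Statistics*, 34, 1386–1403.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000), "Convergence rates of posterior distributions," *Annals of Statistics*, 28, 500–531.

Gill, R. D. and Levit, B. Y. (1995), "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1, 59–79.

Hanson, T. and Johnson, W. (2002), "Modeling regression error with a mixture of Polya trees," *Journal of the American Statistical Association*, 97, 1020–1033.

Hudson, H. M. (1978), "A natural identity for exponential families with applications in multiparameter estimation," *Annals of Statistics*, 6, 473–484.

Lavine, M. (1992), "Some aspects of Polya tree distributions for statistical modelling," *Annals of Statistics*, 20, 1222–1235.

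Nieto-Barajas, L. E. and Müller, P. (2012), "Rubbery Polya tree," *Scandinavian Journal of Statistics*, 39, 166–184.

Paddock, S., Ruggeri, F., Lavine, M., and West, M. (2003), "Randomized Polya tree models for nonparametric Bayesian inference," *Statistica Sinica*, 13, 443–460.

Pinsker, M. S. (1980), "Optimal filtering of square-integrable signals in Gaussian noise," *Problems of Information Transmission*, 16, 120–133.

Randrianarisoa, T. (2022), "Smoothing and adaptation of shifted Pólya tree ensembles," *Bernoulli*, 28; arXiv:2010.12299.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Wong, W. H. and Ma, L. (2010), "Optional Pólya tree and Bayesian inference," *Annals of Statistics*, 38, 1433–1459.

Xu, Y., Luo, K., and Ma, L. (2025), "A tree-based kernel for densities and its applications in clustering DNase-seq profiles," arXiv:2509.15480.
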